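# Quadratic convergence of an SQP method for nonlinear parabolic boundary control problems with unbounded targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method for a box-constrained tracking problem with Tikhonov term, governed by the heat equation in dimension $n$ with a nonlinear boundary condition. We assume positivity of the second derivative on the critical cone and solve the subproblems near the reference control. Local quadratic convergence is proved for targets in $L_p$ with $p>(n+1)/3$. For every $p<(n+1)/3$, $p\ge1$, an example converges with exact order below two. Quadratic convergence also holds, in every dimension, for integrable targets that are bounded on one side. A bounded starting state and the starting multiplier need to be accurate only in $L_1$.

**AMS subject classification.** 49M15, 49K20, 49K40.

**Keywords.** Sequential quadratic programming, parabolic boundary control, control constraints, unbounded adjoint state, critical exponent.

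## 1 Introduction

This paper deals with the Sequential Quadratic Programming (SQP) method for the following model problem.

(P) Minimize

$$\int_0^T\!\!\int_\Gamma\Big\{\frac12z^2-qz+\frac\lambda2u^2\Big\}\,dS_\xi\,dt \tag{1.1}$$

subject to

$$z_t=\Delta z-z\ \text{ in }\Omega,\qquad z(0,\cdot)=0,\qquad \frac{\partial z}{\partial n}=b(z)+u\ \text{ on }\Gamma, \tag{1.2}$$

$$|u(t,\xi)|\le1. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$, and $\lambda,T>0$. We put $\Sigma=(0,T)\times\Gamma$, $L_p=L_p(\Sigma)$ and $N=n+1$. The target $q$ belongs to $L_1$. For $q\in L_2$, (1.1) is the usual tracking functional up to a constant.

Building on Alt [2], Tröltzsch [14] proved local quadratic convergence for (P) with $q\in L_\infty$. His theorem measures state, control and multiplier in $C\times L_p\times L_p$, $p>N$, and assumes coercivity of the second derivative for all control directions. Later work weakened this assumption by means of strongly active sets [15] and treated quasilinear equations [13]. Casas and Mateos [4], [5] obtain quadratic convergence from an $L_2$-neighbourhood of the optimal control, under the no-gap second order condition and strict complementarity.

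The theories in [4], [5], [14] require a bounded adjoint state. For (P), the Lebesgue spaces of targets that guarantee this are those with $p>N$. Thus the natural choice $q\in L_2$ is not covered for any $n\ge2$. We know of no convergence theorem for (P) with general $q\in L_p$, $p\le N$.

Our aim is to find out which targets can be admitted. We assume that the reference point satisfies the first order conditions and that the second derivative is positive on the critical cone. Strict complementarity is not needed. The subproblems are solved in a fixed $L_2$-ball around the reference control, and this restriction can be dropped under the coercivity condition of [14]. There are three results.

1. If $q\in L_p$ and $p>N/3$, the Q-quadratic estimate of [14] holds in $C\times L_p\times L_p$ (Theorem 6.1). This includes all $q\in L_2$ for $n\le4$.

2. Let the positive and negative parts of $q$ satisfy $q^\pm\in L_{p_\pm}$, $1\le p_\pm\le\infty$, and put $\alpha_\pm=\max\{0,N/p_\pm-2\}$. If
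$$\alpha_+\alpha_-<1\qquad\text{or}\qquad\min\{\alpha_+,\alpha_-\}<\tfrac12, \tag{1.4}$$
the method converges R-quadratically. It suffices that the starting state obeys a fixed bound and that starting state and multiplier are accurate in $L_1$ (Theorem 6.2). In particular, one part of $q$ may be an arbitrary $L_1$-function if the other lies in $L_p$, $p>2N/5$. Every nonnegative integrable target is admitted, in every dimension.

3. For $1\le p<N/3$ there are targets in $L_p$ for which the coercivity condition holds, but the method has exact order below two (Theorem 7.1).

We do not settle the limit case $p=N/3$, and we do not claim that (1.4) is optimal for $p_+\ne p_-$.

The second result rests on the fact that the control is saturated, and hence insensitive, where the adjoint state is large. This effect has been used to prove regularity of optimal controls in elliptic problems [1], [6]. We make it quantitative by a pointwise inequality of Hedberg's type [12], which we derive from the maximum principle; see [11] for related uses of that principle. Strict complementarity is avoided as in the finite-dimensional theory of Bonnans [3], by estimating only the distance to the reference point. The normalization argument in Section 5 is familiar from second order theory [7].

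As in [14], we assume throughout that $b\in C^2(\mathbb R)$ and

$$b,\ b',\ b''\ \text{ are bounded and Lipschitz continuous on }\mathbb R. \tag{1.5}$$

## 2 Integral equation method

We write $\|\cdot\|_a$ for the norm of $L_a$, $a'$ for the conjugate exponent, $C=C(\overline\Sigma)$, and $\langle x,y\rangle=\int_\Sigma xy$. The letter $c$ denotes generic positive constants. Functions are identified with multiplication operators.

Let $G$ be the Neumann kernel of $\partial_t-\Delta+1$. It is continuous for $t>0$, symmetric in the space variables, and satisfies (see [9])

$$0\le G(t,\xi,\xi')\le c\,t^{-n/2}\exp\big(-|\xi-\xi'|^2/(ct)\big). \tag{2.1}$$

Define

$$(Kg)(t,\xi)=\int_0^t\!\!\int_\Gamma G(t-t',\xi,\xi')\,g(t',\xi')\,dS_{\xi'}dt'.$$

The adjoint $K^*$ arises from $K$ by reversing time. In terms of the trace $x=z|_\Sigma\in C$, problem (P) reads, as in [14],

$$f(x,u)=\tfrac12\|x\|_2^2-\langle q,x\rangle+\tfrac\lambda2\|u\|_2^2=\min!,\qquad x=K(b(x)+u),\quad u\in U^{ad},$$

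where $U^{ad}=\{u\in L_\infty:|u|\le1\}$. For $\beta\in L_\infty$ we introduce the mutually adjoint operators

$$S_\beta=(I-K\beta)^{-1}K,\qquad S_\beta^*=(I-K^*\beta)^{-1}K^*.$$

**Lemma 2.1** *The inverses above exist in every $L_a$, $1\le a\le\infty$. The following statements hold for $S_\beta$, and likewise for $S_\beta^*$.*

*(i) If $1/a-1/\tilde a<1/N$, then $S_\beta:L_a\to L_{\tilde a}$ is compact. Its norm is bounded uniformly for $\beta$ in bounded subsets of $L_\infty$. For $\tilde a=\infty$ its range lies in $C$.*

*(ii) $S_\beta$ preserves nonnegativity, and $S_{\tilde\beta}\le S_\beta$ if $\tilde\beta\le\beta$. Moreover, $\tau S_{-\tau}1\le1$ for constants $\tau>0$.*

**Proof.** By (2.1), the kernel of $K$ is bounded in $L_m$ with respect to either variable, uniformly in the other, whenever $m<N/(N-1)$. Young's inequality gives the boundedness in (i) for $K$. Cutting off the kernel continuously near $t=t'$ changes the operator norm arbitrarily little and produces a compact operator from $L_1$ to $C$. This proves (i) for $K$.

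If $L_a$ is given the weight $e^{-\tau t}$, the norm of $K$ tends to zero as $\tau\to\infty$. A Neumann series now yields the inverses and (i).

For bounded $g$, the function $S_\beta g$ is the trace of the weak solution of $z_t=\Delta z-z$, $z(0)=0$, $\partial z/\partial n=\beta z+g$. The weak maximum principle gives nonnegativity and $\tau S_{-\tau}1\le1$. Monotonicity follows from the identity

$$S_\beta=S_{\tilde\beta}+S_{\tilde\beta}(\beta-\tilde\beta)S_\beta. \tag{2.2}$$

Time reversal gives the statements for $S^*_\beta$. □

The next lemma compares a potential with its own potential, point by point.

**Lemma 2.2** *Let $\beta\in L_\infty$, $0\le\mu\in L_p$ with $p\ge1$, and $\psi=S_\beta^*\mu$.*

*(i) If $N<s\le\infty$, then $S_\beta^*(|g|(1+\psi))\le c\|g\|_s(1+\psi)$ for all $g\in L_s$. The constant depends on $\mu$ only through a bound for $\|\mu\|_1$.*

*(ii) If $\gamma>\max\{1,N/p-1\}$, then $S_\beta^*\psi\le c(1+\psi)^{1-1/\gamma}$.*

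**Proof.** For $0\le g\in L_\infty$ and $\tau>0$ put

$$H\phi=S_\beta^*(g\phi),\qquad J\phi=\tau S^*_{\beta-\tau g}(g\phi).$$

Then $0\le J\le\tau H$, and the analogue of (2.2) reads $S_\beta^*=S^*_{\beta-\tau g}+JS_\beta^*$. Applied to $\mu$, this identity gives $J\psi\le\psi$. Applied to $g\psi$, it gives $H\psi=\tau^{-1}J\psi+JH\psi$. By iteration,

$$H\psi\le\frac m\tau\psi+J^mH\psi,\qquad m=1,2,\dots \tag{2.3}$$

(i) By homogeneity and truncation we may assume $0\le g\in L_\infty$ and $\|g\|_s\le1$. Lemma 2.1 gives $S_\beta^*g\le c$ and $\|\psi\|_{s'}\le c\|\mu\|_1$. Together with Hölder's inequality, it also bounds $H:L_a\to L_{\tilde a}$ uniformly in $g$ if $a\ge s'$ and $1/a-1/\tilde a<1/N-1/s$. Hence $\|H^{m+1}\psi\|_\infty\le c\|\mu\|_1$ for some $m=m(s)$. Now use (2.3) with $\tau=1$.

(ii) Take $g=1$ and $\tau\ge\tau_0=\max\{1,2\|\beta\|_\infty\}$. Choose $a_0\ge1$ and $N<s<\infty$ such that

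$$N/p-2<N/a_0,\qquad s/a_0\le\gamma-1.$$

Then $H\psi\in L_{a_0}$. Since $J\le\tau S^*_{-\tau/2}$, the norm of $J$ is at most $2$ in $L_\infty$ and, by duality, in $L_1$. Its norms from $L_s$ to $L_\infty$ and from $L_1$ to $L_{s'}$ are at most $c\tau$. The Riesz–Thorin theorem yields

$$\|J\|_{L_a\to L_{\tilde a}}\le c\,\tau^{s(1/a-1/\tilde a)}\qquad\text{for }0\le1/a-1/\tilde a\le1/s.$$

For a fixed integer $m\ge s$ we obtain $\|J^m\|_{L_{a_0}\to L_\infty}\le c\tau^{\gamma-1}$. So (2.3) gives $S_\beta^*\psi\le m\psi/\tau+c\tau^{\gamma-1}$ almost everywhere, simultaneously for all $\tau=2^j\tau_0$, $j\ge0$. At each point choose $j$ such that $2^j$ is comparable to $(1+\psi)^{1/\gamma}$. □

## 3 Optimality conditions, weight functions

Since $f$ is smooth on $C\times L_\infty$, the derivation of the first order conditions in [14] remains valid for $q\in L_1$. We fix a triple $w_0=(x_0,u_0,y_0)\in C\times U^{ad}\times L_1$ that satisfies them:

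$$x_0=K(b(x_0)+u_0),\qquad y_0=x_0-q+b'(x_0)\varphi_0,\qquad u_0=P_{[-1,1]}(-\varphi_0/\lambda). \tag{3.1}$$

Here $\varphi_0=K^*y_0$ is the adjoint state and $P_{[-1,1]}$ is the projection onto $[-1,1]$. We abbreviate

$$S=S_{b'(x_0)},\qquad g_0=\lambda u_0+\varphi_0,\qquad\kappa_0=1+b''(x_0)\varphi_0,\qquad\omega=\lambda+|\varphi_0|.$$

Then $\varphi_0=S^*(x_0-q)$, and the projection formula implies

$$|g_0|=\max\{0,|\varphi_0|-\lambda\},\qquad g_0(u-u_0)=|g_0||u-u_0|\quad\text{for }u\in U^{ad}. \tag{3.2}$$

The second derivative of the Lagrange function along the linearized equation is

$$\mathcal Q(v)=\lambda\|v\|_2^2+\langle\kappa_0,(Sv)^2\rangle.$$

This form is continuous on $L_s$ for every $s>2N/3$. Indeed, $s>2$, the operator $S$ maps $L_s$ into some $L_r$ with $r>2N$, and $\kappa_0\in L_a$ for all $a<N/(N-1)$.

We call $v$ *critical* if it belongs to one of these spaces $L_s$, vanishes where $g_0\ne0$, and satisfies $u_0v\le0$ where $|u_0|=1$. Our second order assumption is

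$$\mathcal Q(v)>0\quad\text{for all critical }v\ne0. \tag{SSC$_0$}$$

By density, it follows from the condition of [14], which requires some $\delta>0$ with

$$\mathcal Q(v)\ge\delta\|v\|_2^2\quad\text{for all }v\in L_\infty. \tag{SSC}$$

Errors of the adjoint state will be measured with weights. Let

$$2N<r\le\infty,\qquad s<\infty,\qquad 1/s<1/r+1/N,$$

so that $s>2N/3$. A pair of functions $\Psi,\sigma\ge1$ is called *admissible with data $(r,s,A)$* if

$$|\varphi_0|+\sigma\le A\Psi, \tag{3.3}$$

$$S^*(|g|\Psi)\le A\|g\|_{r/2}\,\sigma\quad\text{for all }g\in L_{r/2}, \tag{3.4}$$

$$\|\Psi\|_{(r/2)'}+\|\sigma/\omega\|_s+\|\sigma^2/\omega\|_1\le A. \tag{3.5}$$

**Lemma 3.1** *Under (1.4), the function $\Psi=1+S^*|q|$ belongs to an admissible pair. If $\alpha_+\alpha_-<1$, one can take $r=\infty$.*

**Proof.** Put $\psi_\pm=S^*q^\pm$. Note that $\Psi=1+\psi_++\psi_-$ lies in $L_{a'}$ for every $a>N$. From $\varphi_0=S^*x_0-\psi_++\psi_-$ we get $|\varphi_0|\le c\Psi$ and

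$$1+\psi_\pm\le c(\omega+\psi_\mp). \tag{3.6}$$

Let first $\alpha_+\alpha_-<1$. Choose $\gamma_\pm\in(1+\alpha_\pm,N)$ with $(\gamma_+-1)(\gamma_--1)<1$, that is, $1/\gamma_++1/\gamma_->1$. Put $r=\infty$ and $\sigma=1+S^*\Psi$. Then (3.4) is obvious, and Lemma 2.2(i) gives (3.3). By Lemma 2.2(ii) and (3.6),

$$S^*\psi_\pm\le c(\omega+\psi_\mp)^{1-1/\gamma_\pm}\le c\,\omega\,(1+\psi_\mp)^{1-1/\gamma_\pm}.$$

We have $\psi_\mp\in L_{N/\gamma_\mp}$ and $\gamma_\mp(1-1/\gamma_\pm)<1$. Hence $\sigma/\omega\in L_s$ for some finite $s>N$. Finally, $\sigma^2/\omega\le c\Psi\sigma/\omega\in L_1$.

Let now $\alpha_-<1/2$; the case $\alpha_+<1/2$ is symmetric. Choose $s$ and $r$ with

$$1+\alpha_-<N/s<3/2,\qquad N/s-1<N/r<1/2,$$

and put $\sigma=\Psi$. Since $r/2>N$, Lemma 2.2(i) gives (3.4). Moreover, $\psi_-\in L_s\subset L_2$, and (3.6) yields $\sigma/\omega\le c(1+\psi_-)$ and $\sigma^2/\omega\le c(\omega+\psi_-^2)$. This proves (3.5). □

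## 4 The SQP method, pointwise estimates

Let $w=(x_w,u_w,y_w)\in L_\infty\times L_\infty\times L_1$ be the current iterate, and put $\varphi_w=K^*y_w$. Up to an additive constant, the subproblem of [14] is

$$(QP)_w\qquad f(x,u)+\tfrac12\langle b''(x_w)\varphi_w,(x-x_w)^2\rangle=\min!$$

$$x=K\big(b(x_w)+b'(x_w)(x-x_w)+u\big),\qquad u\in U^{ad}. \tag{4.1}$$

It does not depend on $u_w$. With each $u\in U^{ad}$ we associate the state $x\in C$ from (4.1) and the multiplier $y\in L_1$ determined by

$$y=x-q+b'(x_w)\varphi+b''(x_w)\varphi_w(x-x_w),\qquad\varphi=K^*y. \tag{4.2}$$

The objective, regarded as a function of $u$, has the gradient $\lambda u+\varphi\in L_1$. We call $u$ *stationary* if $u=P_{[-1,1]}(-\varphi/\lambda)$. We call it *weakly stationary* if

$$(\lambda u+\varphi)(u-u_0)\le0\quad\text{a.e. on }\Sigma.$$

Local solutions are stationary, and stationary controls are weakly stationary.

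The new and the old errors are denoted by

$$h=x-x_0,\quad v=u-u_0,\quad\pi=\varphi-\varphi_0,\qquad h_w=x_w-x_0,\quad\pi_w=\varphi_w-\varphi_0.$$

Further, let $S_w=S_{b'(x_w)}$, $\beta_w=b'(x_w)-b'(x_0)$, $\kappa_w=1+b''(x_w)\varphi_w$, and

$$e_w=b(x_w)-b(x_0)-b'(x_w)h_w,\qquad d_w=(\beta_w-b''(x_w)h_w)\varphi_0-b''(x_w)\pi_wh_w.$$

Subtracting (3.1) from (4.1) and (4.2), we find

$$h=S_w(v+e_w)=S(v+e_w+\beta_wh), \tag{4.3}$$

$$\pi=S_w^*(\kappa_wh+d_w)=S^*(\kappa_wh+d_w+\beta_w\pi), \tag{4.4}$$

$$y-y_0=\kappa_wh+d_w+b'(x_w)\pi. \tag{4.5}$$

Assumption (1.5) gives the pointwise bounds

$$\begin{aligned}|\beta_w|&\le c|h_w|,&|\kappa_w-\kappa_0|&\le c(|\varphi_0||h_w|+|\pi_w|),\\|e_w|&\le ch_w^2,&|d_w|&\le c(|\varphi_0||h_w|+|\pi_w|)\,|h_w|.\end{aligned} \tag{4.6}$$

For $0<\rho\le\infty$ let $U_\rho=\{u\in U^{ad}:\|u-u_0\|_2\le\rho\}$.

**Lemma 4.1** *(i) The objective of $(QP)_w$ attains its minimum over $U_\rho$. Every minimizer is weakly stationary, and it is a local solution of $(QP)_w$ if $\|v\|_2<\rho$.*

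*(ii) Every weakly stationary control satisfies, almost everywhere,*

$$|g_0||v|+\lambda v^2+\pi v\le0,\qquad|v|\le2|\pi|/\omega. \tag{4.7}$$

**Proof.** (i) The set $U_\rho$ is weakly\* sequentially compact in $L_\infty$, and weak\* convergence of controls implies uniform convergence of states. So a minimizer $u$ exists. For measurable $Z\subset\Sigma$ and $0<\tau<1$, the control $u-\tau1_Zv$ belongs to $U_\rho$. Letting $\tau\downarrow0$ gives $\int_Z(\lambda u+\varphi)v\le0$. The last assertion is clear.

(ii) The first inequality follows from $\lambda u+\varphi=g_0+\lambda v+\pi$ and (3.2). Where $v\ne0$, it implies $|\pi|\ge|g_0|+\lambda|v|$. Since $|v|\le2$, the right-hand side is at least $(|g_0|/2+\lambda)|v|\ge\omega|v|/2$. □

The factor $1/\omega$ in (4.7) expresses the saturation of the control.

## 5 Perturbed subproblems, stability estimates

Throughout this section (SSC$_0$) is assumed. Given an admissible pair, we put

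$$E(w)=\|h_w\|_r+\|\pi_w/\Psi\|_\infty.$$

**Theorem 5.1** *For given data $(r,s,A)$ there are $\rho_0,\varepsilon_0,c>0$ with the following property. If $(\Psi,\sigma)$ is admissible with these data, $E(w)\le\varepsilon_0$, and $u\in U_{\rho_0}$ is weakly stationary for $(QP)_w$, then*

$$\|h\|_r+\|v\|_s+\|\pi/\sigma\|_\infty+\|(y-y_0)/\Psi\|_{r/2}\le c\,E(w)^2. \tag{5.1}$$

**Proof.** Write $E=E(w)\le1$ and $X=\|h\|_r$. By (3.3) and (4.6), $|\kappa_0|\le c\Psi$ and

$$|(\kappa_w-\kappa_0)h+d_w|\le c\,\Psi g,\qquad g=(|h_w|+E)(|h|+|h_w|),\qquad\|g\|_{r/2}\le cE(X+E). \tag{5.2}$$

Thus (3.4) gives $|S^*(\kappa_wh+d_w)|\le c(X+E^2)\sigma$.

By (3.3) and (3.4), the operator $\phi\mapsto S^*(\beta_w\phi)$ has norm at most $c\|h_w\|_r$ in the Banach space $\sigma L_\infty\subset L_1$ with norm $\|\phi/\sigma\|_\infty$. For small $\varepsilon_0$, the second equation in (4.4) is therefore solvable in that space by a Neumann series. Its solution in $L_1$ is unique and equals $\pi$. Using also (4.7) and (3.5), we obtain

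$$|\pi|\le c(X+E^2)\sigma,\qquad|v|\le c(X+E^2)\sigma/\omega,\qquad\|v\|_s\le c(X+E^2). \tag{5.3}$$

In view of (4.5), (5.2) and (5.3), it remains to prove $X\le cE^2$.

Since $S$ maps $L_{r/2}$ into $L_\infty$, equations (4.3) and (4.4) yield

$$\|h-Sv\|_r+\|(\pi-S^*(\kappa_0h))/\sigma\|_\infty\le cE(X+E). \tag{5.4}$$

Moreover, $\langle\sigma,|v|\rangle\le c(X+E^2)$ by (5.3) and (3.5). Integrating the first inequality in (4.7), we arrive at

$$\langle|g_0|,|v|\rangle+\lambda\|v\|_2^2+\langle\kappa_0h,Sv\rangle\le cE(X+E)(X+E^2). \tag{5.5}$$

Suppose that no choice of $\rho_0,\varepsilon_0,c$ gives $X\le cE^2$. Then there are sequences of admissible pairs, iterates and weakly stationary controls with

$$E_j\to0,\qquad\|v_j\|_2\to0,\qquad X_j>jE_j^2.$$

As $|v_j|\le2$, (4.3) gives $X_j\le c(\|v_j\|_s+E_j^2)\to0$.

Put $\hat v_j=v_j/X_j$ and $\hat h_j=h_j/X_j$. By (5.3), a subsequence of $\hat v_j$ converges weakly in $L_s$ to some $\hat v$. By compactness of $S:L_s\to L_r$ and (5.4), both $S\hat v_j$ and $\hat h_j$ tend to $S\hat v$ in $L_r$. Hence $\|S\hat v\|_r=1$ and $\hat v\ne0$. Division of (5.5) by $X_j^2$ gives

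$$X_j^{-1}\langle|g_0|,|\hat v_j|\rangle+\lambda\|\hat v_j\|_2^2+\langle\kappa_0\hat h_j,S\hat v_j\rangle\le c(E_j+1/j).$$

The third term tends to $\langle\kappa_0,(S\hat v)^2\rangle$, because $\kappa_0\in L_{(r/2)'}$. It follows that $\mathcal Q(\hat v)\le0$ and $\langle|g_0|,|\hat v_j|\rangle\to0$. Thus $\hat v$ vanishes where $g_0\ne0$. It also inherits the sign conditions from the $\hat v_j$. So $\hat v$ is critical, which contradicts (SSC$_0$). □

In the next two lemmas an admissible pair is fixed. They lead from a rough starting point into the range of Theorem 5.1.

**Lemma 5.2** *Let $\rho=\rho_0$, or let $\rho=\infty$ if (SSC) holds. Let $x_{w_j}$ be bounded in $L_\infty$, and let $h_{w_j}\to0$ and $\pi_{w_j}\to0$ in $L_1$. If $u_j\in U_\rho$ is weakly stationary for $(QP)_{w_j}$, then the associated errors satisfy*

$$\|h_j\|_\infty+\|v_j\|_2+\|y_j-y_0\|_1\to0.$$

**Proof.** It suffices to treat subsequences along which $v_j$ converges weakly\* to some $v$. By (4.3), $h_j$ is bounded in $L_\infty$. Since $e_{w_j}$ and $\beta_{w_j}$ tend to zero in every $L_a$, $a<\infty$, we get $h_j\to Sv$ uniformly.

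By (4.6) and dominated convergence, $\kappa_{w_j}\to\kappa_0$ and $d_{w_j}\to0$ in $L_1$. The first equation in (4.4) bounds $\pi_j$ in some $L_a$, $a>1$. The second then gives $\pi_j\to\pi=S^*(\kappa_0Sv)$ in $L_1$.

For every measurable $Z$ we pass to the lower limit in $\int_Z(g_0+\lambda v_j+\pi_j)v_j\le0$. This shows that $u_0+v\in U_\rho$ is weakly stationary for $(QP)_{w_0}$. If $\rho=\rho_0$, Theorem 5.1 with $E=0$ gives $v=0$. Under (SSC), $v=0$ follows from $\mathcal Q(v)\le0$, which is obtained by integrating (4.7).

Consequently $h_j\to0$ uniformly and $\pi_j\to0$ in $L_1$. Now use $\lambda\|v_j\|_2^2\le2\|\pi_j\|_1$ and (4.5). □

For $1\le a\le\infty$ define

$$[\phi]_a=\inf\{\tau+\|g\|_a:\ \tau\ge0,\ |\phi|\le\tau\Psi+|g|\}.$$

Then $[\phi]_1\le\|\phi\|_1$ and $\|\phi/\Psi\|_\infty\le[\phi]_\infty$.

**Lemma 5.3** *Let $1/\tilde a=1/a-1/(N+1)\ge0$. If $\|h_w\|_\infty$ is sufficiently small and $[\pi_w]_a<\infty$, then for all $u\in U^{ad}$*

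$$[\pi]_{\tilde a}\le c(\|h\|_\infty+\|h_w\|_\infty)(1+[\pi_w]_a).$$

**Proof.** By (4.4) and (4.6),

$$|\pi|\le c(\|h\|_\infty+\|h_w\|_\infty)\,S_w^*(\Psi+|\pi_w|).$$

The function $\phi=S_w^*\Psi$ solves $\phi=S^*\Psi+S^*(\beta_w\phi)$. The Neumann series from the proof of Theorem 5.1 gives $\phi\le c\sigma\le c\Psi$. Finally, $S_w^*:L_a\to L_{\tilde a}$ is bounded uniformly in $w$. □

## 6 Quadratic convergence of the SQP method

With a radius $0<\rho\le\infty$, the method reads as follows.

**(SQP)**: Choose $w_1=(x_1,u_1,y_1)$. Given $w_k$, let $u_{k+1}\in U_\rho$ be any stationary control of $(QP)_{w_k}$. Let $x_{k+1}$ and $y_{k+1}$ be its state and multiplier.

For $\rho=\infty$ this includes the method of [14], in which $(QP)_{w_k}$ is solved globally. Our first result extends [14, Theorems 6.1 and 6.2] from $q\in L_\infty$, $p>N$, to $q\in L_p$, $p>N/3$.

**Theorem 6.1** *Assume (1.5), (3.1), (SSC$_0$), and $q\in L_p$ with $N/3<p\le\infty$. There are $\rho,\varepsilon,\nu>0$ such that, whenever*

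$$\eta:=\|x_w-x_0\|_\infty+\|y_w-y_0\|_p\le\varepsilon,$$

*$(QP)_w$ has a local solution in $U_\rho$, and every stationary $u\in U_\rho$ satisfies*

$$\|x-x_0\|_\infty+\|u-u_0\|_p+\|y-y_0\|_p\le\nu\eta^2. \tag{6.1}$$

*Hence (SQP) converges locally Q-quadratically in $C\times L_p\times L_p$. Under (SSC) one may take $\rho=\infty$, and $(QP)_w$ has exactly one stationary control.*

**Proof.** Put $\tilde y=(I-b'(x_0)K^*)(y_w-y_0)$. Then $\pi_w=S^*\tilde y$ and $\|\tilde y\|_p\le c\eta$. Define

$$\mu=|q|+|\tilde y|/\eta,\qquad\Psi=1+S^*\mu,\qquad\sigma=1+S^*\Psi,$$

with $\mu=|q|$ if $\eta=0$. Since $p>N/3$, there is $s\in(N,\infty)$ with $1/p-1/s<2/N$. By Lemma 2.1, $\|\Psi\|_p+\|\sigma\|_s\le c$, and by Lemma 2.2(i), $\sigma\le c\Psi$. So the pair is admissible with data $(\infty,s,A)$ independent of $w$, and $E(w)\le2\eta$.

For weakly stationary $u\in U_{\rho_0}$, Theorem 5.1 and (4.7) give $\|h\|_\infty\le c\eta^2$ and $|v|+|y-y_0|\le c\eta^2\Psi$. This proves (6.1) with $\rho=\rho_0$. Moreover, $\|v\|_2\le c\eta^2<\rho_0$ for small $\varepsilon$, so Lemma 4.1(i) provides a local solution.

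Under (SSC), Lemma 5.2 shows that all stationary controls lie in $U_{\rho_0}$ if $\varepsilon$ is small. For uniqueness, choose $a>N/2$ with $1/p-1/a<1/N$. Then $\kappa_0\in L_a$ and $\|\kappa_w-\kappa_0\|_a\le c\eta$. The operators $S$ and $S_w$ map $L_2$ into $L_{2a'}$, and by (2.2) they differ by at most $c\eta$ in that operator norm. Therefore

$$\lambda\|v\|_2^2+\langle\kappa_w,(S_wv)^2\rangle\ge(\delta-c\eta)\|v\|_2^2\qquad\text{for all }v\in L_\infty,$$

and $(QP)_w$ is strictly convex for small $\varepsilon$. □

We come to the main result. Here $\Psi=1+S^*|q|$ and $r$ are taken from Lemma 3.1, and

$$E_k=\|x_k-x_0\|_r+\big\|K^*(y_k-y_0)/\Psi\big\|_\infty.$$

**Theorem 6.2** *Assume (1.4), (1.5), (3.1) and (SSC$_0$). There are $\rho,\nu>0$ such that for every $M>0$ there is $\varepsilon>0$ with the following property. If*

$$\|x_1\|_\infty\le M,\qquad\|x_1-x_0\|_1+\|y_1-y_0\|_1\le\varepsilon,$$

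*then each subproblem of (SQP) has a local solution in $U_\rho$, and every sequence generated by (SQP) satisfies*

$$E_{k+1}\le\nu E_k^2,\qquad\nu E_k\le\tfrac12\qquad(k\ge n+4). \tag{6.2}$$

*For each $a<\infty$ there are $c>0$ and $\delta_a\in(0,1)$ such that*

$$\|x_k-x_0\|_\infty+\|u_k-u_0\|_a+\|y_k-y_0\|_1\le c\,\delta_a^{2^k}\qquad(k\ge2). \tag{6.3}$$

*Under (SSC) one may take $\rho=\infty$.*

**Proof.** Let $\rho$ be as in Lemma 5.2, and denote the errors of $w_k$ by $h_k,v_k,\pi_k$. We apply Lemmas 4.1(i) and 5.2 to the first $n+3$ steps in turn. For small $\varepsilon$ the corresponding subproblems have local solutions in $U_\rho$. Moreover,

$$\|h_k\|_\infty+\|v_k\|_2+\|y_k-y_0\|_1\to0\quad\text{as }\varepsilon\to0,\qquad2\le k\le n+4,$$

uniformly over all starting points and choices of stationary controls.

Put $1/a_k=1-(k-2)/(N+1)$. Starting from $[\pi_2]_1\le\|\pi_2\|_1$, Lemma 5.3 shows successively that $[\pi_k]_{a_k}\to0$. Since $a_{n+4}=\infty$, we can make $E_{n+4}$ as small as we wish.

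We continue by induction. Suppose that $E_k$ is small and $\|h_k\|_\infty\le1$. Every weakly stationary control of $(QP)_{w_k}$ in $U_\rho$ then lies in $U_{\rho_0}$. For $\rho=\infty$ this follows from Lemma 5.2, because $\|h_k\|_1+\|\pi_k\|_1\le cE_k$. Theorem 5.1, together with (3.3) and (3.5), gives

$$E_{k+1}\le\nu E_k^2,\qquad\|v_{k+1}\|_s+\|y_{k+1}-y_0\|_1\le cE_k^2. \tag{6.4}$$

In particular, the minimizers from Lemma 4.1(i) are local solutions. From $|v_{k+1}|\le2$ and (4.3) we get

$$\|v_{k+1}\|_a\le c\|v_{k+1}\|_s^{\min\{1,s/a\}},\qquad\|h_{k+1}\|_\infty\le c(\|v_{k+1}\|_{2N}+E_k^2). \tag{6.5}$$

Thus $E_{k+1}\le E_k$ and $\|h_{k+1}\|_\infty\le1$, which closes the induction and proves (6.2). It follows that $\nu E_k\le2^{-2^{k-n-4}}$, and (6.4), (6.5) yield (6.3). □

*Remark.* If $q$ is bounded on one side, we may take $r=\infty$, and (3.6) shows $\Psi\le c\omega$. Then (4.7) gives $\|u_{k+1}-u_0\|_\infty\le cE_k^2$ for $k\ge n+4$. The controls converge uniformly, although the adjoint state may be unbounded.

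## 7 Sharpness of the exponent

**Theorem 7.1** *Let $1\le p<N/3$ and $\max\{1,2p/(N-2p)\}<\theta<2$. Let $\Omega$ be the unit ball, $\lambda=1$, $b(x)=-1+\frac1{12}\sin^3x$, and let $T$ be so small that $K1\le1/8$. There are $q\in L_p$ and $C_0\ge1$ with the following properties. Problem (P) has a unique solution, and this solution satisfies (SSC). For all small $\varepsilon>0$, every sequence generated by (SQP) with $\rho=\infty$ from $w_1=(x_0-\varepsilon,u_0,y_0)$ obeys*

$$(\varepsilon/C_0)^{\theta^{k-1}}\le\|x_k-x_0\|_\infty\le(C_0\varepsilon)^{\theta^{k-1}}\qquad(k\ge1). \tag{7.1}$$

**Proof.** Put $\gamma=1+2/\theta$. Then $2<\gamma<\min\{3,N/p-1\}$. We have $|b'|,|b''|\le1/4$, and $S_\beta1,S_\beta^*1\le1/7$ whenever $|\beta|\le1/4$.

Fix $\xi^*\in\Gamma$ and $t^*=T/4$. Define $\Sigma'=(0,T/2)\times\Gamma$ and

$$D(t,\xi)=|t-t^*|^{1/2}+|\xi-\xi^*|,$$

$$Z_\ell(i,j)=\{(t,\xi)\in\Sigma:\ i\ell^2\le t-t^*\le j\ell^2,\ |\xi-\xi^*|\le\ell\}.$$

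*Step 1: The target.* Take $\chi\in C_0^\infty((1,4)\times\mathbb R^n)$ with $0\le\chi\le1$ and $\chi=1$ on $[2,3]\times\{|\xi|\le1\}$. For dyadic $\ell\le\min\{1,\sqrt T/4\}$ put

$$\chi_\ell(t,\xi)=\chi\big((t-t^*)/\ell^2,(\xi-\xi^*)/\ell\big).$$

Let $z$ solve $-z_t-\Delta z+z=F:=(\partial_t+\Delta-1)\chi_\ell$ in $(0,T)\times\Omega$, with $z(T)=0$ and $z|_\Sigma=0$. Then $\chi_\ell=K^*g_\ell$ on $\Sigma$, where $g_\ell=\partial(\chi_\ell+z)/\partial n$.

Let $\bar z$ solve the same problem with right-hand side $|F|$. Comparison gives $|\partial z/\partial n|\le-\partial\bar z/\partial n$. Integration of the equation for $\bar z$ gives $\|\partial\bar z/\partial n\|_1\le\iint|F|\le c\ell^{N-1}$. Furthermore, $\bar z$ is majorized by the radial solution of

$$-\Delta\phi=c\ell^{-2}1_{\{|\xi|>1-c\ell\}},\qquad\phi|_\Gamma=0,$$

whose normal derivative is $O(1/\ell)$. Hence $\|g_\ell\|_1\le c\ell^{N-1}$ and $\|g_\ell\|_\infty\le c/\ell$, so that $\|g_\ell\|_p\le c\ell^{N/p-1}$.

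Choose a smooth function $W_0(t)$ with values in $[0,2]$, equal to $2$ on $[0,T/2]$ and to $0$ near $T$. The same construction shows $W_0\in K^*L_\infty$. Since $\gamma<N/p-1$, there is $y_0\in L_p$ with

$$-\varphi_0=-K^*y_0=W:=W_0+\sum_\ell\ell^{-\gamma}\chi_\ell,\qquad0\le W\le cD^{-\gamma}.$$

Let $u_0=\min\{1,W\}$, let $x_0$ be its state, and put $q=x_0-b'(x_0)W-y_0\in L_p$. Then (3.1) holds. On $\Sigma'$ we have $u_0=1$, hence $x_0=0$ and $\kappa_0=1$. Elsewhere $W\le2$, hence $1/2\le\kappa_0\le3/2$. So (SSC) holds with $\delta=1$.

To verify optimality, let $(x,u)$ be feasible for (P). Then $|x|<1/3$. With $R=b(x)-b(x_0)-b'(x_0)(x-x_0)$ we have

$$f(x,u)-f(x_0,u_0)=\langle g_0,u-u_0\rangle+\tfrac12\|u-u_0\|_2^2+\tfrac12\|x-x_0\|_2^2-\langle W,R\rangle.$$

Also $x-x_0=S_\beta(u-u_0)$, where $\beta$ is a difference quotient of $b$. On $\Sigma'$, causality and positivity give $x\le0$, hence $R\le0$. Elsewhere $|WR|\le(x-x_0)^2/4$. Thus $u_0$ is the unique solution.

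*Step 2: Two kernel estimates.* Uniformly for $|\beta|\le1/4$ and $\eta>0$,

$$S_\beta^*D^{-\gamma}\le cD^{1-\gamma},\qquad\big\|S_\beta\min\{1,\eta D^{1-\gamma}\}\big\|_\infty\le c\,\eta^{\theta/2}. \tag{7.2}$$

Indeed, by (2.1) the kernel of $K$ is at most $c\,\mathrm{dist}^{1-N}$ in the parabolic distance, and balls of radius $\ell$ in $\Sigma$ have measure at most $c\ell^N$. Summation over dyadic annuli gives $K^*D^{-a}\le cD^{1-a}$ for $1<a<N$. Moreover, $D^{2-\gamma}\in L_s$ for some $s>N$. The first estimate therefore follows from $S_\beta^*=K^*+K^*\beta K^*+S_\beta^*\beta K^*\beta K^*$.

For the second, put $\ell=\eta^{\theta/2}$ and $\phi=\min\{1,(\ell/D)^{\gamma-1}\}$. If $N/(\gamma-1)<a<N$, then $\|\phi\|_a\le c\ell^{N/a}$. Splitting the kernel at distance $\ell$ gives $K\phi\le c\ell+c\ell^{1-N/a}\|\phi\|_a\le c\ell$. It remains to apply $(I-K\beta)^{-1}$.

*Step 3: Upper bound for one step.* Suppose that

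$$|h_w|\le M,\qquad|\pi_w|\le MD^{-\gamma} \tag{7.3}$$

with small $M>0$. Let $u$ be stationary for $(QP)_w$ and put $X=\|h\|_\infty$. By (4.3), $X\le1$. From (4.4), (4.6) and (7.2),

$$|\pi|\le\tfrac3{14}X+cM(M+X)D^{1-\gamma}.$$

Since $|v|\le\min\{2,|\pi|\}$, (4.3) and (7.2) give

$$X\le\tfrac3{98}X+cM^2+c(M(M+X))^{\theta/2},\qquad\text{hence}\qquad X\le c(M(M+X))^{\theta/2}.$$

In particular, $X\to0$ as $M\to0$. If $X\ge M$, we would have $X\le cX^\theta$, which is impossible for small $M$. So $X<M$, and there is $C_1$ such that

$$|h|\le C_1M^\theta,\qquad|\pi|\le C_1M^\theta D^{-\gamma}. \tag{7.4}$$

*Step 4: Lower bound for one step.* Fix $\vartheta<1$ with $(1+\theta)\vartheta>2$ and $2\vartheta>\theta$. In addition to (7.3), suppose that, for a small $m>0$,

$$h_w\le-m\ \text{ on }Z_m(0,1),\qquad M\le m^\vartheta. \tag{7.5}$$

Let $\ell$ be dyadic with $c_1m^\theta/2<\ell\le c_1m^\theta$, where $c_1$ is fixed below. For small $m$ we have $Z_\ell(2,3)\subset Z_m(0,1)$.

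On $\Sigma'$ we have $|b''(x_w)|\le cM$ and

$$(\beta_w-b''(x_w)h_w)\varphi_0=W\big(h_w^2/4+O(h_w^4)\big)\ge Wh_w^2/8.$$

Outside $\Sigma'$ we have $|d_w|\le cM^2$. Together with (7.4), this gives

$$\kappa_wh+d_w\ge\tfrac18m^2\ell^{-\gamma}1_{Z_\ell(2,3)}-cM^{1+\theta}D^{-\gamma}-cM^\theta.$$

Since $|x_w|\le1$, we have $b'(x_w)\ge0$, so $S_w\ge K$ and $S_w^*\ge K^*$. The Gaussian lower bound for the Neumann kernel (see [8], [10]) implies $G(t,\xi,\xi')\ge c\,t^{-n/2}$ for $|\xi-\xi'|^2\le4t\le4T$. Hence (4.4) and (7.2) yield

$$\pi\ge(c_2m^2-cM^{1+\theta})\,\ell^{1-\gamma}-cM^\theta\qquad\text{on }Z_\ell(-2,-1),$$

where $c_2>0$ does not depend on $c_1$.

Note that $m^2\ell^{1-\gamma}\ge c_1^{1-\gamma}$ and $M^{1+\theta}=o(m^2)$. Fix $c_1$ with $c_2c_1^{1-\gamma}\ge8$. For small $m$ it follows that $\pi\ge3$ on $Z_\ell(-2,-1)$. There $\varphi_0=-2$, so $u=-1$ and $v=-2$. As $v\le0$ on $\Sigma'$, causality and (4.3) give

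$$h\le-2K1_{Z_\ell(-2,-1)}+cM^2\le-c_3\ell+cM^2\qquad\text{on }Z_\ell(0,1),$$

with $c_3>0$. Since $M^2=o(m^\theta)$, there is $C_2$ such that

$$h\le-\tilde m\ \text{ on }Z_{\tilde m}(0,1),\qquad\tilde m=m^\theta/C_2. \tag{7.6}$$

*Step 5: Induction.* Put $C_0=\max\{1,C_1,C_2\}^{1/(\theta-1)}$ and

$$M_k=C_0^{-1}(C_0\varepsilon)^{\theta^{k-1}},\qquad m_k=C_0(\varepsilon/C_0)^{\theta^{k-1}}.$$

Then $M_1=m_1=\varepsilon$, $M_{k+1}\ge C_1M_k^\theta$ and $m_{k+1}\le m_k^\theta/C_2$. For small $\varepsilon$ both sequences decrease, and $C_0\varepsilon\le(\varepsilon/C_0)^\vartheta$. The latter implies $M_k\le m_k^\vartheta$ for all $k$.

The starting point satisfies (7.3) and (7.5) with $M_1,m_1$. All subproblems are solvable by Lemma 4.1. By (7.4) and (7.6), every $w_k$ satisfies (7.3) and (7.5) with $M_k,m_k$. This proves (7.1). □

Thus $(n+1)/3$ is the threshold in the Lebesgue scale of targets, for Q-quadratic as well as for R-quadratic convergence.
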